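# Refreshed Pretrained Estimators Disclose the Raw Series in Low-Rank and Sparse Panel VAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In data-secure transfer learning for panel vector autoregressions (VAR), a source withholds its $p$ series and publishes two estimators: diagonal weights for a shared rank-$r$ basis, and a sparse matrix. We ask whether the series stay hidden when these estimators are refreshed as new observations arrive. For a generic basis of rank at least two and almost every data set, the refreshed estimators eventually determine every new observation exactly, up to one common scale factor, if and only if the sparse component is nonzero. No side information or distributional model is needed. The number of refreshes is bounded independently of the dimension and of the series length, and 25 suffice when the sparse component consists of own lags. In the Gaussian model, a single refresh already reveals all but a fraction of order $r/p$ of the latest shock of a long series, up to sign and logarithms, even without a sparse component. This rate is minimax up to logarithms. We also locate the amount of added noise that stops the leak, and it is far below the estimation error.

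## Introduction

Transfer learning (TL) methods for high-dimensional models commonly pool raw auxiliary samples (Li et al., 2022). Xu and Michailidis (n.d.) proposed a data-secure alternative for panels of time series. Each source follows

$$X_t=AX_{t-1}+\epsilon_t,\quad \epsilon_t\sim N(0,\Sigma);\qquad A=W\Phi+S, \tag{1}$$

where $X_t\in\mathbb R^p$, the rank-$r$ basis $\Phi$ is shared, and the diagonal $W$ and sparse $S$ belong to the source. The target receives only pretrained estimators. The pretraining algorithm (Xu and Michailidis, 2025) ends with a least squares fit at a fixed basis and a fixed support $\mathcal P$. With data up to date $t$, this fit is

$$(\widehat W_t,\widehat S_t)=\underset{W\text{ diagonal},\ \operatorname{supp}(S)\subset\mathcal P}{\operatorname{argmin}}\ \sum_{u=1}^t\|X_u-(W\Phi+S)X_{u-1}\|^2 . \tag{2}$$

We call it the *vintage* of date $t$. A time series keeps growing, so it is natural for a source to publish a new vintage each period. Does the resulting stream still hide the data?

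Model updates are known to leak information (Salem et al., 2020). Balle et al. (2022) recover one training point of a generalized linear model exactly when all the other points are known. Closest to our work, Bertran et al. (2024) recover a deleted point from two fitted linear models, by multiplying their difference by a Gram matrix estimated from public data. That reconstruction is exact when the true Gram matrix is known, and it uses a coefficient for every feature in the equation. Sheikh et al. (2021) attack fitted autoregressions with the help of background information, and Farokhi et al. (2015) recover a quadratic objective from gradient iterates. In (2), an equation may have only one or two coefficients, and for exact recovery we allow no knowledge of the observations or their Gram matrix.

Our contributions are as follows.

- **Exact Disclosure:** One sparse coefficient is enough for the stream to determine all $p$ series. The number of refreshes required does not depend on how long the source has been collecting data (Theorem 2.1).
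- **Necessity:** Without a sparse coefficient, no number of refreshes gives exact disclosure. With boundedly many, order $\min(p,r^2)$ refreshes are necessary and sufficient (Theorem 2.2).
- **Leakage through Low Rank:** The weights from two vintages reveal the latest shock almost completely when $r\ll p$, at a rate that is minimax up to logarithms (Theorem 3.1 and Proposition 3.1).
- **Threshold for Protection:** For a series of length $T$ and bounded row sparsity, reconstruction turns from consistent to impossible when the added noise passes the scale $1/T$, up to a logarithm (Theorems 3.1 and 3.2).

Section 1 treats an oracle who knows a summary of the past, and Section 2 removes that knowledge. Section 3 studies approximate reconstruction and noise, and Section 4 concludes. Proofs are in the appendices.

**Notation** We write $e_i$ for coordinate vectors, $\phi_i'$ for the rows of $\Phi$, and $\|\cdot\|$ for the Euclidean or spectral norm. Put $J_i=\{j:(i,j)\in\mathcal P\}$, $d_i=1+|J_i|$, $k=\max_i|J_i|$, $s=|\mathcal P|$ and $\mathcal C=\bigcup_iJ_i$. The $d_i\times p$ matrix $Z_i$ has first row $\phi_i'$ and further rows $e_j'$, $j\in J_i$. "Almost every" refers to Lebesgue measure. We only consider series for which (2) has a unique solution at the published dates.

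## 1 Reconstruction with a Known Key

Problem (2) separates by rows. Let $\theta_{i,t}\in\mathbb R^{d_i}$ collect the $i$-th weight and the sparse coefficients of row $i$, and let $\theta_t=(\theta_{i,t})_i$. With $z_{i,t}=Z_iX_t$ and $G_{i,t}=\sum_{u=0}^tz_{i,u}z_{i,u}'$, the recursive least squares formula (Plackett, 1950) is

$$\theta_{i,t+1}-\theta_{i,t}=G_{i,t}^{-1}z_{i,t}\,\big(X_{t+1,i}-\theta_{i,t}'z_{i,t}\big). \tag{3}$$

We call $G_{i,t}^{-1}z_{i,t}$ the *gain* and the last factor the *residual*. The hidden past enters only through the *key* $\kappa_t=(G_{i,t},z_{i,t})_{i\leqslant p}$, which lies in

$$\mathcal K=\{(Z_iGZ_i',\,Z_ix)_{i\leqslant p}:\ G=G',\ x\in\mathbb R^p,\ \text{all }Z_iGZ_i'\succ0\}.$$

This is a convex open subset of a linear space. We call the keys $(G_i,z_i)_i$ and $(c^2G_i,cz_i)_i$, $c\neq0$, *proportional*.

**Algorithm 1:** Decoding from a Key

**Input:** Vintages $\theta_T,\dots,\theta_{T+L}$ and a key $(G_i,z_i)_i$.

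**Output:** $\widetilde X_{T+1},\dots,\widetilde X_{T+L}$. For $t=T,\dots,T+L-1$:

1. Set $v_i=G_i^{-1}z_i$. Reject the key if some $\theta_{i,t+1}-\theta_{i,t}$ is not a multiple of $v_i$.
2. Set $\widetilde X_{t+1,i}=\theta_{i,t}'z_i+v_i'(\theta_{i,t+1}-\theta_{i,t})/\|v_i\|^2$.
3. Replace $z_i$ by $Z_i\widetilde X_{t+1}$, and then $G_i$ by $G_i+z_iz_i'$.

**Proposition 1.1** (Oracle Decoding)**.** *Suppose all $z_{i,t}\ne0$. Started from a key proportional to $\kappa_T$ with factor $c$, Algorithm 1 returns $\widetilde X_t=cX_t$, and its key stays proportional to the true one.*

This follows from (3) by induction, because the gains are divided by $c$ and the residuals are multiplied by $c$.

*Remark* 1.1. Step 2 is the usual differencing argument. In a single regression with unrestricted covariates, it cannot identify an unknown Gram matrix, since every choice can be matched by suitable new covariates and responses. In a VAR, each decoded response returns as a regressor. Step 1 therefore tests the key with $s$ equations per period.

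## 2 Reconstruction with an Unknown Key

The observer now sees only $\Phi$ and the vintages. Model (1) is not assumed in this section, and $\Phi$ is whichever basis was published.

*Assumption* 1 (General Position). We have $k\leqslant p-2$, and no entry or $2\times2$ minor of $\Phi$ is zero.

The condition on $\Phi$ holds for a generic basis of any rank $r\geqslant2$. The number of refreshes is governed by

$$\mathcal Q=\{\operatorname{diag}(\Phi E\Phi'):E=E'\}\subset\mathbb R^p,\qquad \nu=\dim\{q\in\mathcal Q:\ q_j=0\text{ for all }j\in\mathcal C\}.$$

We always have $\nu\leqslant\min\{p-|\mathcal C|,\,r(r+1)/2\}$. For a generic basis, $\nu=(\min\{p,r(r+1)/2\}-|\mathcal C|)_+$.

**Theorem 2.1** (Exact Disclosure)**.** *Suppose Assumption 1 holds, $s\geqslant1$ and $T\geqslant3p$. Let*

$$L>L_*:=10k+8\nu+15 .$$

*For almost every $(X_0,\dots,X_{T+L})$, each series $\widetilde X$ with the same vintages $\theta_T,\dots,\theta_{T+L}$ satisfies, for some $c\neq0$,*

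$$\widetilde X_t=cX_t\qquad\text{for all }T+L_*<t\leqslant T+L .$$

The factor $c$ cannot be removed, because (2) is scale invariant. For the converse, define

$$\bar\nu=\dim\{\operatorname{diag}(\Phi E\Phi'):\ E=E',\ Ee_j=0\text{ for all }j\in\mathcal C\}.$$

**Theorem 2.2** (Necessity)**.** *Suppose Assumption 1 holds, $T\geqslant3p$, $L\geqslant1$ and $sL\leqslant\bar\nu-2$. For almost every $(X_0,\dots,X_{T+L})$, there is a series $\widetilde X$ with the same vintages $\theta_T,\dots,\theta_{T+L}$ such that $\widetilde X_{T+L}$ is not a multiple of $X_{T+L}$. If $s=0$, this holds for every $L\geqslant 1$.*

*Remark* 2.1.

1. If the sparse component consists of the own lags, then $k=1$, $\nu=0$ and $L_*=25$, whatever $p$, $r$ and $T$ are. For a generic basis, $L_*=10k+15$ as soon as the sparse component uses $r(r+1)/2$ columns.
2. For a generic basis and $s\leqslant p-r$, we have $\bar\nu=\min\{p,r(r+1)/2\}$. The two theorems therefore match in order for bounded $s$.
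3. If any one of the $p$ series is public, Theorem 2.1 holds with $c=1$, even when $s=0$. See Appendix B.
4. There are finitely many supports, so the results cover a data-dependent support that stays constant over the window. They also cover a basis fitted using the source's observations up to date $T-3p-2$. See Lemma A.1.

*Remark* 2.2. Theorem 2.1 is an identification result for exact vintages. After $L_*$ refreshes, any key that Algorithm 1 has not rejected decodes the future. Finding one means solving a system of polynomial equations and inequalities, and we claim neither polynomial time nor numerical stability for that step. The next section gives a method that tolerates noise.

## 3 Reconstruction from Perturbed Vintages

The source now publishes $\check\theta_t=\theta_t+(\omega/T)U_t$, where the $U_t$ are independent standard normal vectors, independent of the data. The cases $\omega=0$ and $s=0$ are included.

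*Assumption* 2. The series is stationary and follows (1) with $\Sigma=I$, $\|A\|\leqslant\rho<1$ and $\operatorname{supp}(S)\subset\mathcal P$. The basis has rank at most $r$ and unit rows, and $\sum_{j\in J_i}\Phi_{i,j}^2\leqslant1/4$ for all $i$.

The next condition excludes bases that split into large groups of rows whose signs can be reversed separately.

*Assumption* 3. For $a,b\in\mathbb R^p$, let $n_\pm$ count the rows with $\phi_i'a\ne0$ and $\pm\phi_i'b/\phi_i'a\in[1/2,2]$. For some $\chi$ and all $a,b$,

$$\min(n_+,n_-)\leqslant\chi\,(p-n_+-n_-+r\log p).$$

If the rows are independent and uniform on the unit sphere of an $r$-dimensional subspace, this holds with an absolute $\chi$ and probability at least $1-1/p$ (Appendix C).

Constants below depend only on $\rho$ and $\chi$. Put $\Gamma=\mathbb E X_tX_t'$, $\Gamma_i=Z_i\Gamma Z_i'$ and $\ell=\log(pT)$. For a large constant $C_0$, put

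$$\eta=C_0\Big(\omega+\frac{k+\ell}{\sqrt T}\Big).$$

### 3.1 Two-Vintage Algorithm

The observer knows the population covariance $\Gamma$ but no observations. By (3), one refresh approximately reveals the products $(\phi_i'X_T)\,\epsilon_{T+1,i}$. The $p$ multipliers $\phi_i'X_T$ have only $r$ degrees of freedom. They can be estimated from the pattern of variances across rows and then divided out.

**Algorithm 2:** Recovery of the Latest Shock

**Input:** $\check\theta_T$, $\check\theta_{T+1}$, $\Phi$, $\Gamma$, $T$, $\omega$.

**Output:** An estimate $\widehat\epsilon$ of $\pm\epsilon_{T+1}$.

1. Form $y_i=Te_1'\Gamma_i(\check\theta_{i,T+1}-\check\theta_{i,T})$, and add independent centered normal noise of variance $\eta^2-2\omega^2\|\Gamma_ie_1\|^2$.
2. Let $\mathcal N$ be a smallest $\eta$-net of the ball of radius $\sqrt{pT}$ in the row space of $\Phi$. Let $\widehat a\in\mathcal N$ maximize the likelihood of $y$ under $Q_a=\bigotimes_iN(0,(\phi_i'a)^2+\eta^2)$.
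3. Set $\widehat\epsilon_i=\operatorname{sign}(\phi_i'\widehat a)\,y_i/\sqrt{(\phi_i'\widehat a)^2+\eta^2}$, truncated to $[-2\sqrt\ell,2\sqrt\ell]$.

The net has $(pT)^{O(r)}$ points, which is polynomial for fixed rank.

### 3.2 Accuracy and Protection

**Theorem 3.1.** *Under Assumptions 2 and 3, if $\eta\leqslant1$, then*

$$\frac1p\,\mathbb E\min_\pm\|\widehat\epsilon\pm\epsilon_{T+1}\|^2\ \lesssim\ \ell\Big(\frac{r\ell}{p}+\frac{k+\ell}{\sqrt T}+\omega\Big). \tag{4}$$

*If $S=0$, the same bound holds with $X_{T+1}$ in place of $\epsilon_{T+1}$.*

**Proposition 3.1.** *For $2\leqslant r\leqslant p$, some model satisfying Assumptions 2 and 3 with $\chi=2$ makes the left side of (4) at least a constant times $r/p$ for every estimator, even one that sees all exact vintages.*

**Theorem 3.2.** *Suppose Assumption 2 holds, $T\geqslant C_0(k+\ell)$, $1\leqslant\omega\leqslant T/(k+1)^2$ and $1\leqslant L\leqslant T$. Any estimators $\widehat\epsilon_t$ based on $A$, $X_0,\dots,X_T$ and $\check\theta_T,\dots,\check\theta_{T+L}$ satisfy*

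$$\frac1{pL}\sum_{t=T+1}^{T+L}\mathbb E\min_\pm\|\widehat\epsilon_t\pm\epsilon_t\|^2\ \geqslant\ 1-C\Big(\frac{1+s/p}{\omega}+\frac1p+\frac1T\Big).$$

*Remark* 3.1. The zero estimator has error $1$. Suppose $k$ is bounded, $r\ell^2=o(p)$ and $\ell^4=o(T)$. The shocks are then recovered if $\omega\ell\to0$, while nothing improves on the zero estimator asymptotically if $\omega\to\infty$. The noise adds $(p+s)\omega^2/T^2$ to the squared error of a vintage. For $\omega=o(\sqrt T)$ this is negligible next to the estimation rate $(p+s)/T$.

Theorem 3.2 bounds average reconstruction error and is not a differential privacy guarantee. For such guarantees, see Dwork et al. (2010) on continual release and Chen and Zhu (2026) on federated VAR models.

## 4 Conclusions

Publishing only pretrained estimators does not protect a source that refreshes them every period. The two components leak in different ways. The sparse component supplies the equations that identify the hidden past, while the low-rank basis lets the weights reveal the newest shock. Noise far smaller than the estimation error prevents reconstruction. Exact disclosure under less frequent refreshes, or with a basis that is re-estimated each time, remains open.

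## References

Baby, D., A. Das, D. Nagaraj, and P. Netrapalli (2023). Near optimal heteroscedastic regression with symbiotic learning. *Conference on Learning Theory*.

Balle, B., G. Cherubin, and J. Hayes (2022). Reconstructing training data with informed adversaries. *IEEE Symposium on Security and Privacy*.

Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory 37*.

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics 43*.

Bertran, M., S. Tang, M. Kearns, J. Morgenstern, A. Roth, and Z. S. Wu (2024). Reconstruction attacks on machine unlearning: Simple models are vulnerable. *NeurIPS*. arXiv:2405.20272.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics 9*.

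Chen, K. and Q. Zhu (2026). Private federated learning for high-dimensional time series. arXiv:2604.07135.

Cover, T. M. and J. A. Thomas (2006). *Elements of Information Theory* (2nd ed.). Wiley.

Dwork, C., M. Naor, T. Pitassi, and G. N. Rothblum (2010). Differential privacy under continual observation. *ACM Symposium on Theory of Computing*.

Farokhi, F., I. Shames, M. G. Rabbat, and M. Johansson (2015). On reconstructability of quadratic utility functions from the iterations in gradient methods. arXiv:1509.05500.

Li, S., T. T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B 84*.

Plackett, R. L. (1950). Some theorems in least squares. *Biometrika 37*.

Salem, A., A. Bhattacharya, M. Backes, M. Fritz, and Y. Zhang (2020). Updates-Leak: Data set inference and reconstruction attacks in online learning. *USENIX Security Symposium*.

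Sheikh, N. U., H. J. Asghar, F. Farokhi, and M. A. Kaafar (2021). Do auto-regressive models protect privacy? Inferring fine-grained energy consumption from aggregated model parameters. *IEEE Transactions on Services Computing*.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science 12*.

Xu, Y. and G. Michailidis (2025). Joint learning of panel VAR models with low rank and sparse structure. arXiv:2509.15402.

Xu, Y. and G. Michailidis (n.d.). Data-secure transfer learning in heterogeneous low-rank and sparse panel VAR models. Manuscript.

## A Dimension of the Set of Compatible Keys

Assumption 1 is in force in Appendices A and B, so each $Z_i$ has full row rank. We use two facts about semialgebraic sets (Bochnak et al., 1998, Sections 2.8 and 9.3).

- **(F1)** A semialgebraic subset of $\mathbb R^n$ with empty interior has dimension below $n$ and is null.
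- **(F2)** For a semialgebraic map, the values whose fiber has dimension $j$ form a semialgebraic set $\mathcal Y_j$. If it is nonempty, its preimage has dimension $\dim\mathcal Y_j+j$.

**Lemma A.1.** *If $T\geqslant3p$, the map $(X_0,\dots,X_T)\mapsto(\theta_T,\kappa_T)\in\mathbb R^{p+s}\times\mathcal K$ is a submersion almost everywhere. In particular, null sets have null preimages. The same holds with $X_0,\dots,X_{T_1}$ fixed, if $T\geqslant T_1+3p+2$.*

*Proof.* Let $N=\sum_{u=1}^TX_uX_{u-1}'$ and $G=\sum_{u<T}X_uX_u'$. Take $X_{3a-3}=e_a$ for $a\leqslant p$, and all other observations zero. To first order, moving $X_{3a-2}$ by $x$ changes only $N$, by $xe_a'$. Moving $X_{3a-3}$ changes only $G$, by $xe_a'+e_ax'$. Moving $X_T$ changes neither. The polynomial map to $(N,G,X_T)$ is thus a submersion at one point, and hence almost everywhere.

For $G\succ0$, the map from $(N,G,X_T)$ to

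$$\theta_{i,T}=(Z_iGZ_i')^{-1}Z_iN'e_i,\qquad \kappa_T=\big(Z_i(G+X_TX_T')Z_i',\,Z_iX_T\big)_i$$

is also a submersion. With an initial segment fixed, set $X_{T_1+1}=0$ and start the same pattern at $T_1+2$. □

Let $\Psi_L$ map $(\theta,\kappa,x_1,\dots,x_L)\in\mathbb R^{p+s}\times\mathcal K\times\mathbb R^{pL}$ to the $L+1$ vintages generated by (3). It is rational and smooth on a connected open set, so it attains its maximal rank on an open set of full measure. We bound this rank at a degenerate point.

**The degenerate point.** Fix $H\succ0$ and vectors $\xi_0,\dots,\xi_L$ with nonzero entries. For $\tau,\delta>0$ and $D=\operatorname{diag}(1,\delta,\dots,\delta^{p-1})$, take

$$\theta=0,\qquad \kappa=(\tau Z_iDHDZ_i',\,Z_iD\xi_0)_i,\qquad x_t=D\xi_t .$$

Let $l=l(i)$ be the smallest index outside $J_i$, and put $K_i=J_i\cup\{l\}$. Every $K_i$ contains $1$. Let $B_i$ have rows indexed by $K_i$, namely $e_j'$ for $j\in J_i$ and, for $l$,

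$$e_l'+\sum_{a\notin K_i}\delta^{a-l}\frac{\Phi_{i,a}}{\Phi_{i,l}}e_a'.$$

Then $Z_iD=R_iB_i$, where $R_i$ is invertible with first row $w_i'=(\Phi_{i,a}\delta^{a-1})_{a\in K_i}$ and other rows $\delta^{j-1}e_j'$, $j\in J_i$. As $\delta\to0$, $B_i$ tends to the coordinate projection onto $K_i$, and $w_i\to\Phi_{i,1}e_1$.

Count time from $0$. The vectors $\vartheta_{i,t}=\delta^{1-i}R_i'\theta_{i,t}$ obey (3) with regressors $\zeta_{i,t}=B_i\xi_t$, responses $\xi_{t+1,i}$ and initial Gram matrix $\tau H_i$, where $H_i=B_iHB_i'$. Regard $\tau(\vartheta_{i,t+1}-\vartheta_{i,t})$ as a function of $(H_i,\zeta_{i,0},\xi_1,\dots,\xi_L)$ and $(1/\tau,\delta)$. It is smooth at $(1/\tau,\delta)=(0,0)$, where it equals $H_i^{-1}\zeta_{i,t}\xi_{t+1,i}$.

Write a tangent vector with $\dot\theta=0$ as

$$\dot G_i=\tau R_iE_iR_i',\qquad \dot z_i=R_i\dot\zeta_{i,0},\qquad \dot x_t=D\operatorname{diag}(\gamma_t)\xi_t,$$

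with $E_i$ symmetric, and put $M_i=E_iH_i^{-1}$. The limiting differential of $\tau(\vartheta_{i,t+1}-\vartheta_{i,t})$ is

$$\xi_{t+1,i}\,H_i^{-1}\big(\dot\zeta_{i,t}+\gamma_{t+1,i}\zeta_{i,t}-M_i\zeta_{i,t}\big),\qquad0\leqslant t<L. \tag{5}$$

Here $\zeta_{i,t}=(\xi_{t,a})_{a\in K_i}$, and $\dot\zeta_{i,t}=(\gamma_{t,a}\xi_{t,a})_{a\in K_i}$ for $t\geqslant1$.

**Lemma A.2.** *Let $L_1=6k+3$ and $n_0=k+2+2\nu$. The fiber of $\Psi_{L_1}$ through almost every point has dimension at most $n_0$.*

*Proof.* Take $H=I+\mathbf 1\mathbf 1'$. A vector in $\ker d\Psi_{L_1}$ has $\dot\theta=0$. Being tangent to $\mathcal K$, it also satisfies

$$(w_i'E_iw_i)_i\in\mathcal Q,\qquad(w_i'\dot\zeta_{i,0})_i\in\operatorname{col}(\Phi). \tag{6}$$

The kernel thus embeds in the solution space of a linear system in $(E_i,\dot\zeta_{i,0},\gamma_t)$ whose coefficients converge as $(1/\tau,\delta)\to0$. We show that the limiting system has at most $n_0$ independent solutions.

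Setting (5) to zero gives

$$\gamma_{t,a}+\gamma_{t+1,i}=\frac{(M_i\zeta_{i,t})_a}{\xi_{t,a}},\qquad a\in K_i,\ 1\leqslant t<L_1. \tag{7}$$

Impose at most $k+2$ linear conditions: the first row of $M_1$ is zero, and $\gamma_{1,1}=0$. Then (7) with $i=a=1$ gives $\gamma_{t,1}=0$ for all $t$. Using (7) with $a=1$ to eliminate $\gamma$, we find, for $j\in K_i\setminus\{1\}$ and $t\geqslant2$,

$$\frac{(M_i\zeta_{i,t})_j}{\xi_{t,j}}=\frac{(M_i\zeta_{i,t})_1}{\xi_{t,1}}+\frac{(M_j\zeta_{j,t-1})_1}{\xi_{t-1,1}}. \tag{8}$$

This is a linear relation among at most $3k+1$ distinct Laurent monomials in $(\xi_{t-1},\xi_t)$. They are the constant and the nonconstant ratios $\xi_{t,a}/\xi_{t,j}$, $\xi_{t,a}/\xi_{t,1}$ and $\xi_{t-1,a}/\xi_{t-1,1}$. The dates $t=2,4,\dots,6k+2$ evaluate the relation at $3k+1$ points involving disjoint variables. For generic $\xi$, all its coefficients therefore vanish.

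Hence each $M_i$ is diagonal. Writing $m_i=(M_i)_{1,1}$, we also get $(M_i)_{j,j}=m_i+m_j$. But $E_i=M_iH_i$ is symmetric and the off-diagonal entries of $H_i$ equal $1$. This forces $M_i=m_iI$ and $m_j=0$. Since also $m_1=0$, the vector $m$ vanishes on $\mathcal C$. By (6), $(\Phi_{i,1}^2m_i)_i\in\mathcal Q$, so at most $\nu$ further conditions give $m=0$.

Now all $M_i$ are zero. By (7), $\gamma_t=0$ for $t\geqslant2$, and $\gamma_1$ vanishes on $\mathcal C$. At $t=0$, (5) gives $\dot\zeta_{i,0}=-\gamma_{1,i}\zeta_{i,0}$. By (6), $(\Phi_{i,1}\gamma_{1,i})_i=\Phi a$ for some $a$. Multiplying entrywise by $\Phi e_1$ shows that $(\Phi_{i,1}^2\gamma_{1,i})_i\in\mathcal Q$. At most $\nu$ dimensions remain, and the total is at most $n_0$.

Rank is lower semicontinuous, so the maximal rank $\varrho$ of $\Psi_{L_1}$ is at least $n-n_0$, where $n$ is the dimension of the domain. By (F2), the values whose fiber has dimension above $n-\varrho$ form a set of dimension below $\varrho$. Within the open set of maximal rank, its preimage has dimension below $n$ and is null. □

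## B Proof for Exact Disclosure

Call a series *regular* if all its $z_{i,t}$ and residuals are nonzero from date $T$ on. Almost every series is regular.

Fix a vintage, a true key $(G_i,z_i)_i$ with all $z_i\ne0$, and a rival key $(\widetilde G_i,\widetilde z_i)_i\in\mathcal K$. The rival *tracks* the next $n$ true observations if some $n$ rival observations produce the same vintages. It is *$n$-persistent* if it tracks a nonempty open set of regular continuations of length $n$. That open set contains a product of open sets. So, for an open set of first observations, the updated rival is $(n-1)$-persistent.

**Lemma B.1.** *If $s\geqslant1$, a 4-persistent rival key is proportional to the true key.*

*Proof.* Fix a row $o$ with $J_o\ne\varnothing$.

*Step 1: one observation.* The true update is nonzero in every row. By (3), the gains satisfy $v_i=c_i\widetilde v_i$, with $c_i\ne0$ determined by the keys. If the true observation is $x$, the rival one must be $\Lambda x+b$, where $\Lambda=\operatorname{diag}(c_i)$ and $b_i=\theta_i'(\widetilde z_i-c_iz_i)$.

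*Step 2: two observations.* Define

$$\begin{aligned}\beta_i(x)&=G_i^{-1}Z_ix,&\psi_i(x)&=1+x'Z_i'\beta_i(x),\\ \alpha_i(x)&=\widetilde G_i^{-1}Z_i(\Lambda x+b),&\widetilde\psi_i(x)&=1+(\Lambda x+b)'Z_i'\alpha_i(x).\end{aligned}$$

By the Sherman–Morrison formula, the next gains are $\beta_i/\psi_i$ and $\alpha_i/\widetilde\psi_i$. For a 2-persistent rival, Step 1 gives, on an open set of $x$,

$$\beta_i/\psi_i=c_i^+(x)\,\alpha_i/\widetilde\psi_i. \tag{9}$$

Thus $\alpha_{i,1}\beta_{i,j}=\alpha_{i,j}\beta_{i,1}$ as polynomials. If $J_i\ne\varnothing$, the linear forms $\beta_{i,1}$ and $\beta_{i,2}$ are independent, so $\beta_{i,1}$ divides $\alpha_{i,1}$. It follows that

$$\alpha_i=\mu_i\beta_i\quad\text{for a constant }\mu_i\neq0. \tag{10}$$

In particular, $\phi_o'\Lambda$ lies in the row space of $Z_o$. Since $\phi_o$ has no zero entry, $c_l$ takes the same value for all $l\notin J_o$.

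*Step 3: a divisibility argument.* We claim that if $c_l^+=c_m^+$ on an open set for some $l\neq m$, then $\Lambda=cI$ and $\widetilde G_l=c^2G_l$ for some $c$.

First, $Z_l$ and $Z_m$ have different row spaces. Indeed, since $k\leqslant p-2$, the coordinate vectors in the row space of $Z_l$ are exactly the $e_j$ with $j\in J_l$. Equal row spaces would give $J_l=J_m$. They would then make $\phi_l$ and $\phi_m$ proportional on two coordinates, contrary to Assumption 1.

By (9),

$$\widetilde\psi_l\,\beta_{l,1}\,\psi_m\,\alpha_{m,1}=\widetilde\psi_m\,\beta_{m,1}\,\psi_l\,\alpha_{l,1}.$$

The quadratic $\psi_l$ has no real zero, so it is irreducible over $\mathbb R$. It divides no nonzero affine form. It does not divide $\psi_m$, whose quadratic part has a different kernel. Hence it divides $\widetilde\psi_l$. Both have minimum $1$, so they are equal. This gives $Z_lb=0$ and

$$\Lambda Z_l'\widetilde G_l^{-1}Z_l\Lambda=Z_l'G_l^{-1}Z_l. \tag{11}$$

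If $J_l=\varnothing$, then (11) makes $\Lambda\phi_l$ a multiple of $\phi_l$, so (10) holds for this row too. Substituting (10) in (11) gives $\mu_l\Lambda Z_l'=Z_l'$. The first column gives $\Lambda=cI$ with $c=1/\mu_l$, and (10) then gives $\widetilde G_l=c^2G_l$.

*Step 4: conclusion.* For a 3-persistent rival, apply Step 2 to the updated keys. It gives $c_l^+=c_m^+$ for two indices outside $J_o$, so $\Lambda$ is scalar by Step 3. For a 4-persistent rival, apply this last conclusion to the updated keys. All the $c_l^+$ then coincide, and Step 3 gives $\widetilde G_l=c^2G_l$ for every $l$. Finally, $v_l=c\widetilde v_l$ gives $\widetilde z_l=cz_l$. □

*Proof of Theorem 2.1.* We use generic inputs to remove one dimension at a time, an idea from identification theory (Sontag, 2002). Let $t_n=T+L_1+4n$. For a regular series, let $\mathcal B_n\subset\mathcal K$ consist of the keys at date $T$ that track the series through $t_n$ and, once updated to $t_n$, are not proportional to $\kappa_{t_n}$. The update is unique by Step 1 above. These sets are semialgebraic, and they decrease with $n$ by Proposition 1.1. Lemmas A.1 and A.2 give $\dim\mathcal B_0\leqslant n_0$ almost everywhere.

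Fix the series through $t_n$, and suppose $\mathcal B_n\ne\varnothing$. Let $\mathcal I\subset\mathcal B_n\times\mathbb R^{4p}$ consist of the pairs in which the key tracks the regular continuation. By Lemma B.1 and (F1), each key is paired with a set of dimension at most $4p-1$. By (F2), $\dim\mathcal I\leqslant\dim\mathcal B_n+4p-1$.

Applying (F2) to the other projection shows that $\dim\mathcal B_{n+1}\leqslant\dim\mathcal B_n-1$ for almost every continuation, where $\dim\varnothing=-1$. By Fubini's theorem, $\mathcal B_{n_0+1}$ is empty for almost every series. Since $L_1+4(n_0+1)=L_*$, the key of $\widetilde X$ at date $T+L_*$ is proportional to the true one. Proposition 1.1 finishes the proof. □

*Proof of Remark 2.1(3).* Let series $o$ be public, and include agreement with it in the definition of tracking. Step 1 gives $c_o=1$, so a 2-persistent rival has $c_o^+=1$. By (9), $\psi_o$ divides $\widetilde\psi_o$, and the rest of Step 3 gives $\Lambda=I$. Step 4 and the proof of the theorem go through as before, since Lemma A.2 allows $s=0$. □

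*Proof of Theorem 2.2.* If $s=0$, then $\bar\nu\geqslant2$, because $(\Phi_{i,1}^2)_i$ and $(\Phi_{i,1}\Phi_{i,2})_i$ are independent. In all cases $\bar\nu>0$, so we may relabel the variables to have $1\notin\mathcal C$.

Let $\Psi^W$ retain from $\Psi_L$ only the initial vintage and the later weights, and put $\pi=(x_{L,i}/x_{L,1})_i$. When the first coordinates of the gains are nonzero, each $\dot\kappa$ extends uniquely to a vector in $\ker d\Psi^W$. This defines a linear map $\dot\kappa\mapsto d\pi$ that is rational in the base point.

Use the degenerate point with $H=I$. Since $R_ie_1=\Phi_{i,1}e_1$, the first coordinate of $\vartheta_{i,t}$ is a fixed nonzero multiple of the $i$-th weight. Take $\dot z_i=0$ and $\dot G_i=\tau Z_iEZ_i'$, with $E$ as in the definition of $\bar\nu$. Then $E_i=m_ie_1e_1'$, where $m_i=\phi_i'E\phi_i/\Phi_{i,1}^2$.

Setting the first coordinate of (5) to zero gives the triangular system $\gamma_{t,1}+\gamma_{t+1,i}=m_i$, with $\gamma_0=0$. In the limit, therefore, $d\pi_i/\pi_i=m_i-m_1$. It follows that $\dot\kappa\mapsto d\pi$ has rank at least $\bar\nu-1$ almost everywhere.

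The subspace $\ker d\Psi_L$ has codimension at most $sL\leqslant\bar\nu-2$ in $\ker d\Psi^W$, so $d\pi$ does not vanish on it. Almost everywhere, $\Psi_L$ has locally constant rank, and its fiber then contains a curve along which $\pi$ changes. Lemma A.1 lifts this curve to a curve of series. □

## C Proof for Perturbed Vintages

Let $\theta_i^*$ denote the true coefficients of row $i$.

**Lemma C.1.** *Under Assumption 2 and $T\geqslant C_0(k+\ell)$, there is an event $\mathcal G$, determined by $X_0,\dots,X_T$, with $P(\mathcal G^c)\lesssim1/T$, on which $\|X_T\|^2\leqslant pT$ and, for all $i$,*

$$G_{i,T-1}\succeq\frac T4I,\qquad\Big\|\frac{G_{i,T}}T-\Gamma_i\Big\|\lesssim\sqrt{\frac{k+\ell}T},\qquad\|z_{i,T}\|^2\lesssim k+\ell .$$

*Moreover, $\mathbb E\,1_{\mathcal G}\|\theta_{i,t}-\theta_i^*\|^4\lesssim d_i^2/T^2$ for $T\leqslant t\leqslant2T$.*

*Proof.* We have $I\preceq\Gamma\preceq(1-\rho^2)^{-1}I$ and $I/2\preceq Z_iZ_i'\preceq3I/2$. By Basu and Michailidis (2015, Proposition 2.4), the sample covariance $\widehat\Gamma$ of $n$ consecutive observations satisfies, for unit $v$ and $0<u\leqslant1$,

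$$P\big(|v'(\widehat\Gamma-\Gamma)v|>u(1-\rho)^{-2}\big)\leqslant2e^{-cnu^2}.$$

A union bound over $i$ and over $1/4$-nets of size $9^{d_i}$ gives the first two bounds. Gaussian tails and Markov's inequality give the others. Finally, $\theta_{i,t}-\theta_i^*=G_{i,t-1}^{-1}\sum_{u<t}z_{i,u}\epsilon_{u+1,i}$, and the sum has fourth moment $O(T^2d_i^2)$ by Burkholder's inequality. □

*Proof of Theorem 3.1.* Condition on a past in $\mathcal G$. Write $\epsilon=\epsilon_{T+1}$ and $g_i=\phi_i'X_T$. By (3),

$$y_i=h_i(\epsilon_i+b_i)+\eta N_i,\qquad h_i=Te_1'\Gamma_iG_{i,T}^{-1}z_{i,T},\qquad b_i=(\theta_i^*-\theta_{i,T})'z_{i,T},$$

where the $\epsilon_i$ and $N_i$ are independent standard normal variables. Lemma C.1 gives $|h_i-g_i|\leqslant\eta$ and $\mathbb E1_{\mathcal G}b_i^2\lesssim\eta^2$.

The conditional law of $y$ is $P=\bigotimes_iN(h_ib_i,\sigma_i^2)$, with $\sigma_i^2=h_i^2+\eta^2$. Define

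$$\widehat\sigma_i^2=(\phi_i'\widehat a)^2+\eta^2,\qquad\delta_i=\min\{1,\log^2(\sigma_i/\widehat\sigma_i)\},\qquad\lambda_i=\frac{\eta^2}{g_i^2+\eta^2}.$$

Since $g_i$ is normal with variance at least $1$, we have $\mathbb E\lambda_i\leqslant2\eta$.

*Scales.* We use the likelihood argument of Barron and Cover (1991). See Baby et al. (2023) for a related variance model in regression. With $\operatorname{Aff}(P,Q)=\int\sqrt{PQ}$, the sum $\sum_{a\in\mathcal N}\sqrt{Q_a(y)/P(y)}/\operatorname{Aff}(P,Q_a)$ has mean $|\mathcal N|$. Jensen's inequality and the definition of $\widehat a$ give, for any $a^*\in\mathcal N$,

$$\mathbb E_P[-\log\operatorname{Aff}(P,Q_{\widehat a})]\leqslant\log|\mathcal N|+\tfrac12\operatorname{KL}(P\|Q_{a^*}).$$

For normal laws, $-\log\operatorname{Aff}(P,Q_{\widehat a})\geqslant\frac12\sum_i\log\cosh\log(\sigma_i/\widehat\sigma_i)\gtrsim\sum_i\delta_i$. Also, $\log|\mathcal N|\lesssim r\ell$.

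Choose $a^*$ within $\eta$ of the projection of $X_T$ on the row space. The standard deviations of $y_i$ under $P$ and $Q_{a^*}$ differ by at most $2\eta$, and both are comparable to $\sqrt{g_i^2+\eta^2}$. Hence $\operatorname{KL}(P\|Q_{a^*})\lesssim\sum_i(\lambda_i+b_i^2)$. Averaging over the past gives

$$\mathbb E\,1_{\mathcal G}\sum_i(\delta_i+\lambda_i+b_i^2)\lesssim r\ell+p\eta. \tag{12}$$

*Signs.* Call row $i$ accurate if $|g_i|\geqslant20\eta$ and $\delta_i\leqslant1/100$. For such a row, $|\phi_i'\widehat a/g_i|\in[1/2,2]$. At most $\sum_i(401\lambda_i+100\delta_i)$ rows are inaccurate. By Assumption 3, there is a sign $\varsigma$ such that all but $O(\sum_i(\lambda_i+\delta_i)+r\ell)$ rows are accurate and satisfy $\varsigma\operatorname{sign}(\phi_i'\widehat a)=\operatorname{sign}(g_i)=\operatorname{sign}(h_i)$.

*Errors.* For each such row, before truncation,

$$|\varsigma\widehat\epsilon_i-\epsilon_i|\leqslant\Big|\frac{|h_i|}{\widehat\sigma_i}-1\Big||\epsilon_i|+\frac{|h_ib_i|+\eta|N_i|}{\widehat\sigma_i}\lesssim\sqrt{\delta_i+\lambda_i}\,(|\epsilon_i|+|N_i|)+|b_i|.$$

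With probability $1-O(1/T)$, all $|\epsilon_i|$ and $|N_i|$ are at most $2\sqrt\ell$. On that event, truncation cannot increase an error, and each remaining row has squared error at most $16\ell$. By (12), the contribution to the left side of (4) is $O(\ell(r\ell/p+\eta))$. The excluded events contribute $O(\ell/\sqrt T)$ by the Cauchy–Schwarz inequality. This proves (4).

If $S=0$, then $\mathbb E\|AX_T\|^2\lesssim r$, which gives the last assertion. □

*Proof of Proposition 3.1.* Take $A=0$, $\mathcal P=\varnothing$ and $\Phi=\operatorname{blkdiag}(I_{r-1},\mathbf 1\mathbf 1'/\sqrt{p-r+1})$. All but $r-1$ rows coincide, so Assumption 3 holds.

Reversing the sign of any of the first $r-1$ series, or of all the others together, preserves the law of the data and every vintage. Let $\epsilon^\circ$ result from $\epsilon=\epsilon_{T+1}$ by independent random reversals of these $r$ groups. Then $(\widehat\epsilon,\epsilon^\circ)$ and $(\widehat\epsilon,\epsilon)$ have the same law.

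Form $\lfloor r/2\rfloor$ disjoint pairs among the first $r$ coordinates. A pair $(i,j)$ receives opposite signs with probability $1/2$, and it then contributes at least $4\min(\epsilon_i^2,\epsilon_j^2)$ to $\min_\pm\|\epsilon\pm\epsilon^\circ\|^2$. This squared distance therefore has mean $\gtrsim r$, and the triangle inequality completes the proof. □

*Proof of Theorem 3.2.* Put $n=\lceil\omega\rceil$. For $T\leqslant u<t\leqslant2T$ with $t-u\leqslant n$, the normal equations give

$$\theta_{i,t}-\theta_{i,u}=G_{i,t-1}^{-1}\sum_{v=u}^{t-1}z_{i,v}\big(\epsilon_{v+1,i}+z_{i,v}'(\theta_i^*-\theta_{i,u})\big).$$

Orthogonality of martingale increments, the Cauchy–Schwarz inequality and Lemma C.1 give

$$\mathbb E\,1_{\mathcal G}\|\theta_{i,t}-\theta_{i,u}\|^2\lesssim T^{-2}\big(nd_i+n^2d_i^3/T\big)\lesssim nd_i/T^2 .$$

Let $\bar\theta_t$ be the average of $\check\theta_{t-1},\dots,\check\theta_{t-n}$, with each term of index at most $T$ replaced by $\theta_T$. Since $\sum_id_i=p+s$,

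$$\mathbb E\,1_{\mathcal G}\|\theta_t-\bar\theta_t\|^2\lesssim(p+s)\,\frac{n+\omega^2/n}{T^2}\lesssim\frac{(p+s)\,\omega}{T^2}.$$

Condition on $X_0,\dots,X_T$, and let $\mathsf I$ be the mutual information between the $L$ shocks and the published vintages. Apply the chain rule, comparing the conditional law of each $\check\theta_t$ with $N(\bar\theta_t,\omega^2I/T^2)$. This gives

$$\mathbb E\,1_{\mathcal G}\mathsf I\leqslant\frac{T^2}{2\omega^2}\sum_{t=T+1}^{T+L}\mathbb E\,1_{\mathcal G}\|\theta_t-\bar\theta_t\|^2\lesssim\frac{L(p+s)}\omega .$$

Revealing the $L$ minimizing signs adds at most $L\log2$ to the information. By the Gaussian rate–distortion bound (Cover and Thomas, 2006), information $\mathsf J$ about $pL$ independent standard normal variables leaves an average squared error of at least $e^{-2\mathsf J/(pL)}\geqslant1-2\mathsf J/(pL)$. Multiplying by $1_{\mathcal G}$ and taking expectations proves the theorem. □

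*Verification of Assumption 3 for uniform rows.* We may assume $\Phi a\ne0$. The ratio $\phi_i'b/\phi_i'a$ is then constant or Cauchy distributed. Let $P_\pm$ be the probabilities of $\pm[1/2,2]$.

In the Cauchy case, the density is monotone on the half-line that does not contain the mode, so $\min(P_+,P_-)\leqslant3(1-P_+-P_-)$. In the constant case the minimum is zero.

The events involved are Boolean combinations of boundedly many half-spaces, so they have VC dimension $O(r)$. We apply the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-1/p$, uniformly over these events, each of the empirical and true probabilities is at most twice the other plus $Cr\log(p)/p$. Assumption 3 follows. □
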